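\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}

\title{Screening Two Experts with the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Barreras and Riascos showed that a tester facing two experts can screen them with one observation. Suppose that an uninformed expert judges a contract by its worst case, over the rival's reports and over a given set of at least two plausible forecasts. Then some contract is rejected by him, while every informed expert accepts it and reports honestly. This note proves the theorem in a few lines. When forecasts are rescaled to unit length, acceptance, honesty and rejection all follow from the Cauchy--Schwarz inequality.
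\end{abstract}

\section{Introduction}
\noindent A principal, Alice, wants the odds of a future event, and two experts claim to know them. She would like to offer terms that attract an expert who does know the odds, make him report them, and drive away an expert who does not.

With one expert, the basic results are negative. Foster and Vohra \cite{fv} show that calibrated forecasts can be produced without any knowledge of the process. Olszewski and Sandroni \cite{os} show that a contract acceptable to informed experts, whatever the true odds, is also acceptable to an uninformed expert who may randomize. Positive results change the goal or the model. Sandroni \cite{sandroni} asks only that uninformed experts do no harm, Babaioff, Blumrosen, Lambert and Reingold \cite{bblr} restrict the possible odds to a non-convex set, and Whitmeyer and Zhang \cite{wz} study experts who can acquire information.

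A second expert supplies a benchmark. Al-Najjar and Weinstein \cite{aw} and Feinberg and Stewart \cite{fs} use rival forecasts in statistical tests. Kilgour and Gerchak \cite{kg} use them in contracts, paying each forecaster a subsidy plus his score relative to the others. Barreras and Riascos \cite{br} found that a contract of this form, with the Brier score \cite{brier} and a small subsidy, screens out a maxmin expert who finds at least two forecasts plausible. Theirs is the only earlier proof of this theorem that I know.

This note gives a simpler proof under the same assumptions. It keeps three ideas from \cite{br}: pay a difference of scores plus a fee, let the rival report the truth, and average over two plausible forecasts. It makes two changes. The Brier score is replaced by the classical spherical score, whose expectation is a single inner product.\footnote{The spherical score and its strict propriety are standard; see Gneiting and Raftery \cite{gr}. Bounding a worst case by an average of two cases is also an old device, familiar in statistics from Le Cam's two-point method.} Also, the two plausible cases are added \emph{before} the expert's randomization is considered. The inequality that makes an informed expert honest then makes an uninformed expert refuse, and no separate analysis of random forecasts is needed.

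\section{The Model}
The model is that of \cite{br}. The set of states $S$ is finite, and the set $\Delta(S)$ of distributions on $S$ is viewed inside $\mathbb{R}^S$, with inner product $x\cdot y$ and Euclidean norm $\|x\|$. A contract $C$ pays an expert $C(g,h,s)\in\mathbb{R}$ when he reports $g\in\Delta(S)$, his rival reports $h\in\Delta(S)$, and state $s$ occurs. Refusing pays $0$. Under true odds $f$, his expected payment is
\[
U_f(g,h)=\sum_{s\in S}f(s)\,C(g,h,s).
\]

An \emph{informed} expert knows $f$. He \emph{accepts} if $U_f(f,h)>0$ for all $f$ and $h$. He is \emph{honest} if $U_f(f,h)>U_f(g,h)$ for all $f$, $h$ and $g\neq f$.

An \emph{uninformed} expert $i$ has only a closed set $\Theta_i\subseteq\Delta(S)$ of plausible odds, and follows the maxmin criterion of Gilboa and Schmeidler \cite{gs}. He may draw his report from any $\xi\in\Delta(\Delta(S))$, which guarantees him
\[
V_i(\xi)=\inf_{f\in\Theta_i,\ \zeta\in\Delta(\Delta(S))}\ \iint U_f(g,h)\,\mathrm{d}\zeta(h)\,\mathrm{d}\xi(g).
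\]
He accepts if $V_i(\xi)>0$ for some $\xi$, and \emph{rejects} otherwise.

\section{Main Result}
\begin{proposition}[{\cite[Proposition 1]{br}}]\label{main}
If $\Theta_1$ has at least two elements, then there is a contract under which expert 1 accepts and is honest when informed, and rejects when uninformed.
\end{proposition}

The idea is geometric. By reporting, an expert chooses a unit vector, and his expected score is its inner product with the true odds. He does best by pointing along the true odds. If both $p$ and $q$ are plausible, a truthful rival collects a total of $\|p\|+\|q\|$ over these two cases. An uninformed expert must use the same unit vector in both, so he collects at most $\|p+q\|$, which is less. Alice sets a fee too small to cover the difference. As in \cite{br}, the fee depends on $\Theta_1$ only through two of its points.

For comparison, the proof in \cite{br} begins with a lemma converting expected Brier scores into squared distances. It then forms the mean $\bar f$ of the random report, applies Jensen's inequality to replace the report by $\bar f$, and bounds the squared distances from $\bar f$ to $p$ and $q$. None of these steps occurs in the proof of Proposition \ref{main} given in the Appendix.\footnote{The last step also needs a small repair. It uses $\|p-\bar f\|^2+\|q-\bar f\|^2\geq\|p-q\|^2$, where the right side should be halved. With the fee $\|p-q\|^2/2$ used there, an expert with $\Theta_1=\{p,q\}$ secures $\|p-q\|^2/4$ by reporting the midpoint. Any positive fee below $\|p-q\|^2/4$ restores the argument, and the comparison in the text is with this repaired version.}

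Barreras and Riascos also consider \emph{partially informed} experts. These are uninformed experts whose plausible sets are balls $\Theta_i=\{f\in\Delta(S):\|f-c_i\|\leq r_i\}$ with $c_i\in\Delta(S)$. Expert 1 is \emph{better informed} if $r_1<r_2$. Their second proposition asserts that some contract attracts only the better informed expert, and its proof offers the same contract to both. In that form the assertion needs a qualification, because the simplex can truncate a ball. With two states, for instance, a small ball of radius $r$ about an endpoint of $\Delta(S)$ is also a ball of radius $r/2$ about another point, and experts with equal plausible sets make the same decision. The exact condition is as follows.

\begin{proposition}\label{partial}
Suppose that two partially informed experts with $r_1<r_2$ are offered a common contract.
\begin{enumerate}
\item[(a)] Some contract is accepted by expert 1 and rejected by expert 2 if and only if $\Theta_2\not\subseteq\Theta_1$.
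\item[(b)] If $\Theta_2$ has two points at distance $d>2r_1$, then there is such a contract that depends only on $r_1$ and $d$, and under which informed experts accept and are honest.
\end{enumerate}
\end{proposition}

When the larger ball is not truncated, part (b) applies with $d=2r_2$, so Alice needs to know only the radii. Its contract is the Brier contract of \cite{br}, and rejection is again proved by adding two cases. Proposition \ref{partial} plays no role in the proof of Proposition \ref{main}.

\section{Conclusion}
A truthful rival can match each of two plausible forecasts, whereas an uninformed expert must answer both with the same report. Under the spherical score, the rival's total advantage is at least $\|p\|+\|q\|-\|p+q\|$. The screening theorem follows because this number is positive.

\section{Appendix}

\noindent\textbf{PROOF OF PROPOSITION \ref{main}}
\begin{proof}
Write $\hat g=g/\|g\|$. Proportional probability vectors are equal, so the Cauchy--Schwarz inequality gives, for $f,g\in\Delta(S)$,
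\begin{equation}\label{cs}
f\cdot\hat g\leq\|f\|,\qquad\text{with equality if and only if } g=f.
\end{equation}
Take distinct $p,q\in\Theta_1$. They are not proportional, so $\varepsilon=\frac14\bigl(\|p\|+\|q\|-\|p+q\|\bigr)>0$. Offer
\[
C(g,h,s)=\hat g(s)-\hat h(s)+\varepsilon,\qquad\text{so that}\qquad U_f(g,h)=f\cdot\hat g-f\cdot\hat h+\varepsilon.
\]

By \eqref{cs}, the unique maximizer of $U_f(\cdot,h)$ is $f$, and $U_f(f,h)\geq\varepsilon$. Hence an informed expert is honest and accepts.

By Cauchy--Schwarz again, $(p+q)\cdot\hat g\leq\|p+q\|$, so every report $g$ satisfies
\[
U_p(g,p)+U_q(g,q)=(p+q)\cdot\hat g-\|p\|-\|q\|+2\varepsilon\leq-2\varepsilon.
\]
If $g$ is drawn from any $\xi$, one of the two terms on the left therefore has expectation at most $-\varepsilon$. Both expectations occur in the infimum defining $V_1(\xi)$, with $f\in\{p,q\}$ and $\zeta$ the point mass at $f$. Thus $V_1(\xi)\leq-\varepsilon$, and an uninformed expert rejects.
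\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{partial}}
\begin{proof}
(a) If $\Theta_2\subseteq\Theta_1$, then $V_2\geq V_1$, so expert 2 accepts whenever expert 1 does. Otherwise take $q\in\Theta_2\setminus\Theta_1$, a number $a$ with $r_1<a<\|q-c_1\|$, and the unit vector $u=(q-c_1)/\|q-c_1\|$. The bet $C(g,h,s)=a+u\cdot c_1-u(s)$ has expected value $a-u\cdot(f-c_1)$ whatever the reports. This is at least $a-r_1>0$ for $f\in\Theta_1$, and it is negative for $f=q$.

(b) Choose $\gamma$ with $r_1^2<\gamma<d^2/4$ and offer
\[
C(g,h,s)=\bigl(2g(s)-\|g\|^2\bigr)-\bigl(2h(s)-\|h\|^2\bigr)+\gamma.
\]
Expanding the squares shows that $U_f(g,h)=\|f-h\|^2-\|f-g\|^2+\gamma$. Hence informed experts accept and are honest, and expert 1 secures $\gamma-r_1^2>0$ by reporting $c_1$. Let $p,q\in\Theta_2$ be at distance $d$, with midpoint $m$. Every report $g$ satisfies
\[
U_p(g,p)+U_q(g,q)=2\gamma-\frac{d^2}{2}-2\|g-m\|^2\leq 2\gamma-\frac{d^2}{2}.
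\]
Taking expectations as before gives $V_2(\xi)\leq\gamma-d^2/4<0$ for every $\xi$, so expert 2 rejects.
\end{proof}

\end{document}
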